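# On what structured sampling can and cannot do for ℓ¹ minimization

Claude

*Autonomous unpublished manuscript*

## Abstract

The structure of a signal can be used by the recovery algorithm, or it can be used in the sampling while ℓ¹ minimization is left unchanged. We ask: *can a well designed sampling matrix replace a structured recovery algorithm?* For uniform recovery the answer is no. Consider the vectors supported on rooted $s$-node subtrees of a binary wavelet tree with $N$ nodes, and put $L=\min\{s,\log_2(N/s)\}$. If ℓ¹ minimization recovers all of them exactly, with any matrix and any fixed weights, then the matrix has at least $c_\varepsilon sL^{1/5-\varepsilon}$ rows. Under the stable null space property with a fixed constant, the exponent becomes $1/2-\varepsilon$. Structured algorithms need only $O(s)$ rows. This answers a question of Roman, Bastounis, Adcock and Hansen.

We also ask: *can ℓ¹ minimization profit from any structure beyond sparsity in levels?* Here the answer is yes. Take $k\ge4$ active blocks among $n$ blocks of length $b$, with $n$ sufficiently large in terms of $k$ and $b$. The optimal number of measurements for stable ℓ¹ recovery lies between $b^{1/2-\varepsilon}k\log n$ and $b^{2/3+\varepsilon}k\log n$, up to constants. The corresponding sparsity in levels class requires order $bk\log n$, and structured algorithms need order $k\log n$.

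## 1 Introduction

The standard decoder of compressed sensing estimates $x\in\mathbb R^N$ from $m$ measurements $Ax$ by solving

$$\min_{z\in\mathbb R^N}\|z\|_1\quad\text{s.t.}\quad Az=Ax. \tag{1.1}$$

To recover all $s$-sparse vectors in this way, order $s\log(eN/s)$ measurements are sufficient and, for $s\ge2$, necessary [7]. Wavelet coefficients have more structure than sparsity, and there are two established ways to use it.

The first changes the decoder. Model-based compressed sensing [3] recovers all vectors supported on rooted subtrees with $s$ nodes from $O(s)$ Gaussian measurements. The second keeps (1.1) and adapts $A$ to the signal. This is the approach of multilevel sampling [2, 13], which is often the better of the two in imaging experiments.

Roman, Bastounis, Adcock and Hansen [14] use flip tests to argue that, for wavelets, the class recovered by the second approach is described by sparsity in levels. Their last open problem asks whether a structured algorithm can still improve on (1.1) once the sampling has been optimized. This leads to two questions.

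(1) *Can the choice of $A$ make ℓ¹ minimization as economical as a structured algorithm?*

(2) *Can the choice of $A$ make ℓ¹ minimization profit from dependence between the levels?*

Section 2 answers (1) in the negative. On wavelet trees, every matrix loses a power of the logarithm, even for exact recovery from noiseless data. Section 3 answers (2) in the affirmative. For block sparsity in high dimension, a designed matrix saves a power of the block length over sparsity in levels, with any prescribed stability constant.

The usual lower bounds for (1.1) pack well separated signals into the measurement space [6, 9]. This counts supports, and there are at most $4^s$ rooted subtrees with $s$ nodes, so it cannot separate (1.1) from model-based algorithms. Indyk and Razenshteyn [8] proved a lower bound of order $s\log(N/s)/\log\log(N/s)$ for matrices that nearly preserve the ℓ¹ norm of tree-sparse vectors. That property is not necessary for recovery. Adcock, Brugiapaglia and King-Roskamp [1] showed that designed sampling with (1.1) attains the optimal approximation rate for piecewise Hölder functions, where saturated coarse scales dominate the cost. They also ask what structured decoders could add. We know of no published lower bound of order larger than $s$ for ℓ¹ recovery of trees with an arbitrary matrix.

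All our results concern uniform recovery of a whole model, so they do not contradict the experiments on individual images. The exponents in our upper and lower bounds do not match.

## 2 Can structured sampling replace structured recovery?

Write $[n]=\{1,\dots,n\}$. A *model* is a family $\mathcal M$ of subsets of $[N]$.

**Definition 2.1** (Optimal sampling for ℓ¹). *A matrix $A\in\mathbb R^{m\times N}$ recovers $\mathcal M$ if every $x$ supported in a member of $\mathcal M$ is the unique solution of (1.1). For $0<\rho<1$, it recovers $\mathcal M$ $\rho$-stably if*

$$\|v_S\|_1\le\rho\|v_{S^c}\|_1\qquad\text{for all }v\in\ker A,\ S\in\mathcal M .$$

*The least possible numbers of rows are denoted by $m(\mathcal M)$ and $m_\rho(\mathcal M)$.*

The second condition is the stable null space property. It implies the first, and it gives the usual error bound $2\frac{1+\rho}{1-\rho}\|x_{S^c}\|_1$ for arbitrary $x$ [7, Chapter 4].

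**Remark 2.2 (Weights, bases and complex matrices)** Fixed positive weights in (1.1) amount to a rescaling of the columns of $A$, and a sparsifying basis can be absorbed into $A$. A complex matrix with $m$ rows gives a real one with $2m$ rows. Our lower bounds therefore cover weighted ℓ¹ minimization and all Fourier and Hadamard sampling patterns.

### 2.1 The *tree sparsity* model

**Definition 2.3** (Tree sparsity). *Identify $[N]$ with the nodes of a complete binary tree, where $N+1$ is a power of two. The model $\mathcal T(s,N)$ consists of the connected sets of at most $s$ nodes that contain the root.*

**Theorem 2.4** (Trees). *Let $1\le s\le N/2$ and $L=\min\{s,\log_2(N/s)\}$. For every $\varepsilon>0$ and $0<\rho<1$,*

$$m(\mathcal T(s,N))\ge c_\varepsilon\,s\,L^{1/5-\varepsilon},\qquad m_\rho(\mathcal T(s,N))\ge c_\varepsilon(1-\rho)^{3/2}\,s\,L^{1/2-\varepsilon},$$

*where $c_\varepsilon>0$ depends only on $\varepsilon$.*

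**Remark 2.5 (A structured algorithm wins)** Model-based CoSaMP recovers the same class from $O(s)$ Gaussian measurements, and is robust to noise [3]. Thus incoherent sampling with a structured algorithm beats optimal sampling with (1.1) by an unbounded factor. For $\log_2N\le s\le\sqrt N$, for example, the factor is at least of order $(\log N)^{1/5-\varepsilon}$.

### 2.2 The *path* model

The feature of trees that matters is that one level of a support can determine many other levels. The next definition isolates it.

**Definition 2.6** (Path system). *For a word $y\in[t]^k$, define subsets of $[k]\times[t]\times[b]$ by*

$$T_j(y)=\{(i,y_i,j):i\in[k]\},\qquad T(y)=T_1(y)\cup\dots\cup T_b(y).$$

*A model contains a $(k,t,b)$ path system if $[k]\times[t]\times[b]$ can be identified with a subset of $[N]$ so that every union of four sets $T(y)$ lies in a member of the model.*

Thus $T(y)$ selects, in each of $k$ groups, one of $t$ disjoint paths through $b$ levels.

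**Theorem 2.7** (Paths). *Suppose that $\mathcal M$ contains a $(k,t,b)$ path system with $t\ge(2b)^{32}$. For every $\varepsilon>0$ and $0<\rho<1$,*

$$m(\mathcal M)\ge c_\varepsilon\,b^{1/5-\varepsilon}k\log t,\qquad m_\rho(\mathcal M)\ge c_\varepsilon(1-\rho)^{3/2}\,b^{1/2-\varepsilon}k\log t .$$

**Remark 2.8 (Beyond counting)** The choice of $y$ has entropy $k\log t$, so the power of $b$ is a cost of the decoder. To obtain it, we replace each level of $T(y)$ by the same level of another word with similar measurements. With suitable signs the $b$ errors add up to size $\sqrt b$ in a Euclidean norm. This forces some dual certificates to be nearly constant on large clusters of words, which turns out to be incompatible with recovery.

## 3 Does ℓ¹ minimization see more than levels?

One might expect the true exponent in Theorem 2.7 to be $1$, so that (1.1) pays separately for every level. Block sparsity shows that this is false.

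**Definition 3.1** (Block sparsity). *On the index set $[n]\times[b]$, the model $\mathcal B(k,n,b)$ consists of the sets $I\times[b]$ with $|I|\le k$. The model $\mathcal L(k,n,b)$ consists of the sets with at most $k$ elements in each level $[n]\times\{j\}$.*

The model $\mathcal L$ is the sparsity in levels class obtained from $\mathcal B$ by permuting entries within levels, as in the flip test of [14].

**Theorem 3.2** (Blocks). *Let $\varepsilon>0$, $0<\rho<1$, $k\ge4$ and $n\ge(2k)^{C(b,\varepsilon)}$, where $C(b,\varepsilon)$ is sufficiently large. Then*

$$c\,b^{1/2-\varepsilon}\,k\log n\ \le\ m_\rho(\mathcal B(k,n,b))\ \le\ C\,b^{2/3+\varepsilon}\,k\log n,$$

*where $c,C>0$ depend only on $\varepsilon$ and $\rho$. Moreover, $m(\mathcal L(k,n,b))\ge c_0\,bk\log n$ for a universal $c_0>0$.*

**Corollary 3.3.** *Fix $0<\rho<1$ and $k\ge4$. For all sufficiently large $b$, and then all sufficiently large $n$, some matrix recovers $\mathcal B(k,n,b)$ $\rho$-stably although no matrix with as few rows recovers $\mathcal L(k,n,b)$.*

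**Remark 3.4 (Three different costs)** In this range of $n$, structured algorithms recover $\mathcal B$ from $O(kb+k\log n)=O(k\log n)$ measurements [3]. The cost of ℓ¹ minimization with optimal sampling is therefore separated by a power of $b$ both from the cost of structured recovery and from the cost of sparsity in levels.

## 4 Open problems and proofs

Several questions remain.

(i) **The exponent for trees.** Theorem 2.4 leaves a gap to the Gaussian bound $O(s\log(eN/s))$. Our construction for blocks needs $\log n$ much larger than $b$, so it does not transfer to trees.

(ii) **The exponent for blocks.** Where between $1/2$ and $2/3$ is the true exponent? Is it smaller for exact recovery than for stable recovery?

(iii) **Fixed sampling operators.** Can Fourier or Hadamard measurements give the saving in Theorem 3.2?

### 4.1 Proofs of Theorems 2.4 and 2.7

Let $\mathcal N(U,V)$ be the least number of translates of $V$ that cover $U$. We use Pisier's regular form of Milman's ellipsoid.

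**Theorem 4.1** (Pisier [11], [12, Chapter 7]). *For $1\le p<2$ there is $C_p\ge1$ with the following property. Every real normed space of dimension at most $m$, with unit ball $K$, carries a Euclidean norm $|\cdot|$ whose unit ball $E$ satisfies*

$$\max\{\mathcal N(K,\tau E),\ \mathcal N(E,\tau K)\}\le\exp(C_pm/\tau^p),\qquad\tau\ge1 .$$

For exact recovery we also need the following lemma.

**Lemma 4.2.** *Let $V_1,\dots,V_b\subset\mathbb R^m$ be finite and nonempty. Put $D_j=\operatorname{conv}V_j-\operatorname{conv}V_j$ and $B=D_1+\dots+D_b$. For every $\lambda>0$, some $V_j$ can be split into at most $e^{\lambda m/b}$ parts so that $\lambda(u-u')\in4B$ whenever $u,u'$ lie in the same part.*

*Proof.* Work in the span of $B$, whose dimension $d$ we may assume to be positive. The function $\phi(\tau)=\operatorname{vol}(\sum_l\tau_lD_l)^{1/d}$ is homogeneous of degree one on $(0,\infty)^b$. It is smooth because the volume is a polynomial in $\tau$, and concave by the Brunn–Minkowski inequality. Euler's identity gives a $j$ with $\partial_j\phi(\mathbf 1)\le\phi(\mathbf 1)/b$. By concavity,

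$$\operatorname{vol}(B+\lambda D_j)\le(1+\lambda/b)^d\operatorname{vol}B\le e^{\lambda m/b}\operatorname{vol}B .$$

Choose a maximal set of points $u^*\in V_j$ for which the bodies $\lambda u^*+B$ are disjoint. These bodies lie in one translate of $B+\lambda D_j$, so there are at most $e^{\lambda m/b}$ of them. Every $u\in V_j$ satisfies $\lambda(u-u^*)\in2B$ for some $u^*$. Assign $u$ to such a point. □

*Proof of Theorem 2.7.* Let $A$ have $m$ rows and recover $\mathcal M$. Put

$$\Lambda=k\log t,\qquad\kappa=m/\Lambda .$$

Fix $1\le p<2$. Constants $c,C$ in this proof depend only on $p$.

**Step 1: certificates.** Give the range of $A$ the norm $\|u\|=\min\{\|z\|_1:Az=u\}$, with unit ball $K$. Every column of $A$ lies in $K$, and hence so does

$$a_j(y)=k^{-1}A\mathbf 1_{T_j(y)} .$$

A *certificate* for $\xi\in\{\pm1\}^S$ is a functional $g$ of norm at most one with $g(Ae_\nu)=\xi_\nu$ for all $\nu\in S$. If $S$ lies in a member of $\mathcal M$, then $\|A\xi\|=|S|$, and any norming functional of $A\xi$ is a certificate.

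If recovery is $\rho$-stable, we can also require $|g(Ae_\nu)|\le\rho$ for $\nu\notin S$. Indeed, the functional $v_{S^c}\mapsto-\langle\xi,v_S\rangle$, defined for $v\in\ker A$, has norm at most $\rho$ with respect to $\|\cdot\|_1$. By Hahn–Banach it is represented by a vector $\eta$ with $\|\eta\|_\infty\le\rho$. Then $(\xi,\eta)$ is orthogonal to $\ker A$, so it lies in the row space of $A$.

**Step 2: counting.** Call two words *$\delta$-close* if they agree in at least $\delta k$ places. Let $e/\sqrt t\le\delta\le1$ and $q=\lceil\delta k\rceil$. The number of words $\delta$-close to a given word is at most

$$\binom kq t^{k-q}\le(e/\delta)^qt^{k-q}\le t^{k-\lceil\delta k\rceil/2}. \tag{4.1}$$

For $\delta=1/4$ this is at most $e^{7\Lambda/8}$. Hence there are at least $e^{\Lambda/8}$ words of which no two are $\frac14$-close. Recovery gives $\|a_1(y)-a_1(y')\|\ge3/2$ for any two of them. Comparing volumes, $e^{\Lambda/8}\le3^m$, so

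$$\kappa\ge1/9. \tag{4.2}$$

This is the packing argument of [6, 9]. It settles $b=1$, so assume $b\ge2$.

**Step 3: clusters.** Take $|\cdot|$ and $E$ from Theorem 4.1 and put $\tau_1=(32C_p\kappa)^{1/p}$. Partition $K$ into at most $e^{\Lambda/32}$ cells of Euclidean diameter at most $2\tau_1$. Let $Y_j(y)$ be the set of words $y'$ for which $a_j(y')$ lies in the cell of $a_j(y)$, and let $V_j(y)=a_j(Y_j(y))$.

Call $y$ *popular* if $|Y_j(y)|\ge e^{30\Lambda/32}$ for every $j$. At most $be^{31\Lambda/32}\le t^k/2$ words are not popular.

**Step 4: the main inequality.** Let $e/\sqrt t\le\delta\le1/16$. Suppose that to every popular $y$ we attach points $u_j(y),u'_j(y)\in\operatorname{conv}V_j(y)$ for $j\in[b]$, and a set $F(y)\ni y$ of at most $b+1$ words.

We claim that there exist

- a popular word $y$,
- a word $w$ that is not $\delta$-close to any word of $F(y)$, and
- a sign pattern $\xi$ on $T(y)\cup T(w)$, equal to a constant $\sigma_j$ on each $T_j(y)$,

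such that every certificate $g$ for $\xi$ satisfies

$$\Gamma:=\sum_{j=1}^b\big(2-\sigma_jg(u_j(y))-\sigma_jg(u'_j(y))\big)\le4\delta b+C\kappa^{2/p}\delta^{-1/p}\sqrt b. \tag{4.3}$$

For popular $y$, each vector $2a_j(y)-u_j(y)-u_j'(y)$ has Euclidean norm at most $4\tau_1$. Averaging over signs gives $\sigma_j(y)\in\{\pm1\}$ such that

$$Z(y)=\sum_j\sigma_j(y)\big(2a_j(y)-u_j(y)-u'_j(y)\big)\quad\text{satisfies}\quad|Z(y)|\le4\tau_1\sqrt b .$$

Put $\tau_2=(8C_p\kappa/\delta)^{1/p}$, so that $\mathcal N(E,\tau_2K)\le e^{\delta\Lambda/8}$. There is then a set of at least $\frac12t^{k-\delta k/8}$ popular words, any two of which satisfy

$$\|Z(y)-Z(w)\|\le8\tau_1\tau_2\sqrt b .$$

Fix $y$ in this set. Since $t^{\lceil\delta k\rceil/2-\delta k/8}\ge t^{3/8}>2(b+1)$, estimate (4.1) shows that the set contains a word $w$ that is not $\delta$-close to any word of $F(y)$.

Define $\xi=\sigma_j(y)$ on $T_j(y)$ and $\xi=-\sigma_j(w)$ on $T_j(w)\setminus T(y)$. A certificate $g$ for $\xi$ has $g(Z(y))=\Gamma$. It also has $\sigma_j(w)g(a_j(w))\le-1+2\delta$ for every $j$, so $g(Z(w))\le4\delta b$. Therefore $\Gamma\le4\delta b+\|Z(y)-Z(w)\|$, which is (4.3).

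**Step 5: stable recovery.** By (4.2) we may assume $1-\rho\ge1/b$. Then $\delta=(1-\rho)/16$ is admissible in Step 4. For popular $y$ and each $j$, choose $y^j\in Y_j(y)$ that is not $\frac14$-close to $y$. Apply Step 4 with

$$u_j(y)=u_j'(y)=a_j(y^j),\qquad F(y)=\{y,y^1,\dots,y^b\}.$$

Take a certificate bounded by $\rho$ on the columns outside $T(y)\cup T(w)$. At least half of each $T_j(y^j)$ lies outside this set, so $\Gamma\ge(1-\rho)b$. Now (4.3) gives

$$\kappa\ge c(1-\rho)^{(p+1)/2}b^{p/4}\ge c(1-\rho)^{3/2}b^{p/4}.$$

Taking $p$ close to $2$ proves the second assertion.

**Step 6: exact recovery.** We may assume $\kappa\le b$. Put

$$\lambda=\frac b{32\kappa},\qquad\delta=\frac1{4096\kappa}.$$

This $\delta$ is admissible by (4.2) and the hypothesis on $t$.

For popular $y$, apply Lemma 4.2 to $V_1(y),\dots,V_b(y)$. For some $j$, at least $e^{29\Lambda/32}>2e^{7\Lambda/8}$ words of $Y_j(y)$ are mapped by $a_j$ into a single part. Among them choose $y',y''$ so that no two of $y,y',y''$ are $\frac14$-close. The lemma provides $u_l(y),u_l'(y)\in\operatorname{conv}V_l(y)$ with

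$$\lambda\big(a_j(y')-a_j(y'')\big)=4\sum_{l=1}^b\big(u_l(y)-u'_l(y)\big). \tag{4.4}$$

Apply Step 4 with these points and $F(y)=\{y,y',y''\}$.

The vector $\mathbf 1_{T_j(y')}-\mathbf 1_{T_j(y'')}$ has at least $3k/2$ nonzero entries, of which at most $k/2+2\delta k$ lie in $T(y)\cup T(w)$. Extend $\xi$ by the signs of the other nonzero entries. The extended pattern is supported in $T(y)\cup T(w)\cup T(y')\cup T(y'')$, so it has a certificate $g$. Then

$$g\big(a_j(y')-a_j(y'')\big)\ge\tfrac32-2\big(\tfrac12+2\delta\big)\ge\tfrac14 .$$

Both $1-\sigma_lg(u_l)$ and $1-\sigma_lg(u'_l)$ are nonnegative, so their sum is at least $|g(u_l-u_l')|$. Applying $g$ to (4.4) yields

$$\Gamma\ge\lambda/16=\frac b{512\kappa}=8\delta b .$$

Together with (4.3), this gives $\sqrt b\le C\kappa^{1+3/p}$, that is, $\kappa\ge c\,b^{p/(2p+6)}$. The exponent tends to $1/5$ as $p\to2$. □

*Proof of Theorem 2.4.* Injectivity on one support gives $m\ge s$, which suffices if $L<3000$. Otherwise put $b=\lfloor L/10\rfloor\ge300$ and $t=2^b$, so that $t\ge(2b)^{32}$. Let $k=2^h$ be the largest power of two with $10kb\le s$.

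To define the node $(i,\alpha,j)$, start at the $i$th node of depth $h$, pass to its $\alpha$th descendant $b$ levels below, and then move to the left child $j-1$ times. These nodes are distinct. They exist because $h+2b\le\log_2s+L\le\log_2N$.

Any four sets $T(y)$ lie in a rooted subtree with at most $2k+8kb\le s$ nodes. Since $k\log t\ge s/30$, Theorem 2.7 gives the result. □

### 4.2 Proof of Theorem 3.2

**The lower bounds.** Put $k'=\lfloor k/4\rfloor$ and $t=\lfloor n/k'\rfloor\ge\sqrt n$. Splitting the blocks into $k'$ groups shows that $\mathcal B$ contains a $(k',t,b)$ path system. Splitting each level separately shows that $\mathcal L$ contains a $(k'b,t,1)$ path system. Both lower bounds follow from Theorem 2.7.

For the upper bound we use one further published result.

**Theorem 4.3** (Carl and Pajor [5]). *If $\Phi$ has $N$ columns of Euclidean norm at most one, then for every $m\ge1$ there is a matrix $G$ with $m$ rows such that*

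$$\|\Phi v\|_2\le C\sqrt{\log(eN)/m}\,\|v\|_1,\qquad v\in\ker G,$$

*where $C$ is universal.*

The construction lets many levels share the same rows. The indexing by subsets that permits this is borrowed from the coded caching scheme of Maddah-Ali and Niesen [10]. The collision estimates are of the kind used for expander matrices [4], and identity (4.8) is a finite form of the Margulis–Russo formula [15].

**Parameters.** It suffices to obtain the exponent $2/3+5\varepsilon$ for $\varepsilon<1/10$. We may assume that $b$ is large in terms of $\varepsilon$ and $\rho$, since otherwise Theorem 4.3 for the identity matrix suffices. Throughout, $n\ge(2k)^{C(b,\varepsilon)}$ is as large as needed. Put

$$\ell=\log n,\qquad r=\lfloor b^{2/3}\rfloor,\qquad r_0=\lceil b^{2/3-\varepsilon}\rceil,\qquad\gamma=\Big(\sum_{a=r_0}^r\frac1a\Big)^{-1}\asymp\frac1{\varepsilon\log b},$$

$$\varphi=b^{-\varepsilon},\qquad\theta=b^{-1/3-\varepsilon},\qquad M=\binom b{r+1},\qquad P=\big\lceil e^{16\ell/(\varphi M)}\big\rceil,\qquad Q=\lceil k/\theta\rceil .$$

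A *team* is a set $S\subset[b]$ of size $a+1$ with $r_0\le a\le r$. Its weight is $\pi(S)=\gamma\big/\big(a\binom{b-1}a\big)$. Then

$$\sum_{S\ni j}\pi(S)=1\quad\text{for each }j,\qquad\sum_S\pi(S)\le b/r_0 .$$

Choose an integer $D\in[b^{3\varepsilon}\ell,\,2b^{3\varepsilon}\ell]$ for which all $d_S=D\pi(S)$ are integers.

**The random construction.** Start with $2n$ candidate blocks $y$. All choices below are uniform and independent.

For each candidate $y$ and each $R\subset[b]$ of size $r+1$, choose a symbol $c_R(y)\in[P]$. For $|U|\le r+1$, write $c_U(y)=(c_R(y))_{R\supseteq U}$. Thus $c_U(y)$ determines $c_{U'}(y)$ whenever $U\subset U'$.

For each team $S$ and $j\in S$, choose a random function $\zeta_{S,j}$ with values in $\{\pm1\}^{d_S}$, and put

$$z_{S,j}(y)=\zeta_{S,j}\big(c_{S\setminus j}(y)\big).$$

The rows of a matrix $\Phi$ are indexed by triples $(S,c,u)$, where $S$ is a team, $c$ is a possible value of $c_S$, and $u\in[d_S]$. For each team $S\ni j$, the column $(y,j)$ carries the vector $z_{S,j}(y)$ in the rows $(S,c_S(y),\cdot)$. Its other entries vanish, so it has exactly $D$ entries $\pm1$.

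Finally, choose a hash value $h\in[Q]$ for every row $(S,c,u)$, and call $(S,u,h)$ the *bucket* of that row. Let $\Psi$ add up the rows in each bucket. Then $\Psi\Phi$ has at most

$$QD\,b/r_0\le4b^{2/3+5\varepsilon}k\ell \tag{4.5}$$

rows.

We need some terminology relative to a set $I$ of at most $k$ candidates. Given a candidate $y'$, a team $S$ is *matched* if exactly one $y\in I$ has $c_S(y)=c_S(y')$. We denote that block by $y(S)$. A row $(S,c,u)$ is *active* if $c\in c_S(I)$. It is *hit* if its bucket contains an active row other than itself.

**Lemma 4.4.** *With positive probability, all of the following hold.*

(a) *At least $n$ candidates $y$ have the following property. For every team $S$, each pattern in $\{\pm1\}^S$ occurs among the vectors $(z_{S,l}(y)_u)_{l\in S}$, $u\in[d_S]$, with frequency within a factor $1\pm b^{-2}$ of $2^{-|S|}$.*

(b) *For every set $J$ of at most $3k$ candidates, at most $\varphi M|J|$ pairs $(y,R)$ with $y\in J$ satisfy $c_R(y)\in c_R(J\setminus y)$.*

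(c) *For every $I$ there is $I^+\supseteq I$ with $|I^+\setminus I|\le\varphi|I|$ such that every column $(y',j)$ satisfies*

$$D^{-1}\sum_S\big|\langle z_{S,j}(y(S)),z_{S,j}(y')\rangle\big|\le\gamma .$$

*The sum is over the matched teams $S\ni j$ with $c_{S\setminus j}(y')\notin c_{S\setminus j}(I^+)$.*

(d) *For every $I$ there is a set $W$ of at most $8k\ell$ rows such that the support of each column of $\Phi$ contains at most $16\theta D$ hit rows outside $W$.*

*Proof.* We show that each property fails with arbitrarily small probability for large $n$.

(a) For fixed $y$ and $S$, the $d_S$ patterns are independent and uniform, and $d_S\to\infty$ with $n$. Apply the law of large numbers to each candidate, and then Markov's inequality to the number of candidates that fail.

(b) Reveal the symbols of $J$ one by one. Each repeats an earlier symbol with the same $R$ with probability at most $3k/P\le P^{-1/2}$. The number of pairs in question is at most twice the number of repeats. Hence $J$ fails with probability at most

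$$2^{M|J|}P^{-\varphi M|J|/4}\le(2^Mn^{-4})^{|J|}.$$

Now sum over $J$.

(c) Condition on the symbols. Start with $I^+=I$, and add $y'$ to $I^+$ whenever some column $(y',j)$ violates the inequality.

Fix $I$ and a proposed sequence of violating columns. At each step, the vectors $z_{S,j}(y')$ in the sum are independent of one another and of all sign vectors of the current $I^+$. By Hoeffding's inequality and a union bound over the signs of the inner products, the step has conditional probability at most

$$2^{2^b}e^{-\gamma^2D/2}\le n^{-b^{2\varepsilon}}.$$

Failure requires $q=\lfloor\varphi|I|\rfloor+1$ steps. For a given $q$ we have $|I|<qb^\varepsilon$, so there are at most $n^{3qb^\varepsilon}$ choices of $I$ and of the sequence. Now sum over $q$.

(d) Condition on the symbols again. The support of the column $(y,j)$ depends only on $j$ and $(c_R(y))_{R\ni j}$. The number of distinct supports is therefore at most

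$$bP^{M(r+1)/b}\le b\exp(34\,b^{\varepsilon-1/3}\ell)\le e^{\theta D}.$$

Fix $I$ and $q$ supports, with union $U$. Reveal the hash values first on the active rows outside $U$, then on the active rows in $U$, and then on the rest of $U$. Let $X$ count the rows of $U$ that fall into the bucket of an active row revealed earlier. Then $U$ contains at most $2X$ hit rows. Each row of $U$ is counted with conditional probability at most $k/Q\le\theta$, so $\mathbb Ee^X\le e^{2\theta qD}$.

It follows that $X\le4\theta qD+2k\ell$ for all choices, except with probability at most

$$\sum_{q\ge1}(2n+1)^ke^{-\theta qD-2k\ell}.$$

Now start with $W=\emptyset$. While some support contains more than $16\theta D$ hit rows outside $W$, add those rows to $W$. After $q\ge1$ steps,

$$16\theta qD<|W|\le8\theta qD+4k\ell,$$

and so $|W|\le8k\ell$. □

**The matrix.** Fix an outcome as in Lemma 4.4 and keep $n$ candidates that satisfy (a). Let $A$ consist of $\Psi\Phi$ and two matrices from Theorem 4.3, applied to $\Phi/\sqrt D$ and to the identity. With $O(kr\ell/\gamma^2)$ rows for these two, we obtain

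$$\|\Phi v\|_2\le\gamma\sqrt{\frac D{kr}}\,\|v\|_1,\qquad\|v\|_2\le\frac\gamma{\sqrt{kr}}\,\|v\|_1,\qquad v\in\ker A. \tag{4.6}$$

By (4.5), $A$ has $O(b^{2/3+5\varepsilon}k\ell)$ rows.

Fix $v\in\ker A$ with $\|v\|_1=1$, and a set $I$ of at most $k$ blocks. Let $\sigma$ be a $\pm1$ sign pattern of $v$ on $I\times[b]$, extended by zero. Define a vector $w$ on the rows of $\Phi$ by

$$w(S,c,\cdot)=D^{-1}\sum_{l\in S}\sigma_{y,l}\,z_{S,l}(y)$$

if exactly one $y\in I$ has $c_S(y)=c$, and by zero otherwise. Put $f=\Phi^Tw$. We show that $f$ is almost orthogonal to $v$ and is close to $\sigma$ on most indices.

**The vector $f$ is almost orthogonal to $v$.** Put $\omega=4\sqrt{r\log b}/D$. By (a) and Hoeffding's inequality, at most a fraction $4b^{-4}$ of the entries of each $w(S,c,\cdot)$ exceed $\omega$ in modulus. Set these entries to zero and call the result $w'$. Since $\|w\|_\infty\le b/D$, this changes each entry of $\Phi^Tw$ by at most $4b^{-3}\le\gamma$.

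In each bucket that contains an active row, choose one such row and copy its $w'$-value to the whole bucket. Put zero on the other buckets. The resulting vector $w''$ lies in the range of $\Psi^T$, so $\langle w'',\Phi v\rangle=0$.

The difference $w'-w''$ is bounded by $2\omega$ and is supported on hit rows. By (d) and (4.6),

$$|\langle w'-w'',\Phi v\rangle|\le2\omega\cdot16\theta D+2\omega\sqrt{8k\ell}\cdot\gamma\sqrt{\frac D{kr}}\le2\gamma .$$

Hence

$$|\langle f,v\rangle|\le3\gamma. \tag{4.7}$$

**Interference between levels.** For any column $(y',j)$,

$$f(y',j)=D^{-1}\sum_{\text{matched }S\ni j}\ \sum_{l\in S}\sigma_{y(S),l}\,\langle z_{S,l}(y(S)),z_{S,j}(y')\rangle .$$

Consider first the terms with $l\ne j$. If $c_{S\setminus l}(y(S))=c_{S\setminus l}(y')$, then $z_{S,l}(y(S))=z_{S,l}(y')$. By (a) for $y'$, the inner product is then at most $b^{-2}d_S$ in modulus. These terms total at most $rb^{-2}\le\gamma$.

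For the other terms with $l\neq j$, let $\mathcal G=\{U:c_U(y')\in c_U(I)\}$. This family is closed under taking supersets. Each such term has $S\in\mathcal G$ and $S\setminus l\notin\mathcal G$, because a block of $I$ with the same value of $c_{S\setminus l}$ as $y'$ would have to be $y(S)$. Let $\beta_a$ be the fraction of the $(a+1)$-sets containing $j$ that belong to $\mathcal G$. Then

$$\sum_{S\ni j}\pi(S)\,\#\{l\in S\setminus j:\ S\in\mathcal G,\ S\setminus l\notin\mathcal G\}=\gamma\sum_{a=r_0}^r(\beta_a-\beta_{a-1})\le\gamma. \tag{4.8}$$

Thus all terms with $l\ne j$ total at most $2\gamma$ in modulus. The terms with $l=j$ total at most $1$, so $\|f-\sigma\|_\infty\le3$.

**The terms with $l=j$.** Call $R$ *bad* for $y'$ if $c_R(y')\in c_R(I^+\setminus y')$. Call $y'$ *exceptional* if it has more than $\gamma M$ bad sets or lies in $I^+\setminus I$.

Apply (b) to the union of $I^+$ and up to $|I|$ blocks with more than $\gamma M$ bad sets. Since $3\varphi/\gamma<1$, this shows that there are at most $3\varphi|I|/\gamma$ such blocks. Hence there are at most $b^{-\varepsilon/2}|I|$ exceptional blocks.

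Suppose that $y'\notin I$ is not exceptional. If $c_{S\setminus j}(y')\in c_{S\setminus j}(I^+)$, then every $R\supseteq S\setminus j$ is bad. Draw $S\ni j$ according to $\pi$, and extend $S\setminus j$ at random to an $(r+1)$-set avoiding $j$. This set is uniform among those avoiding $j$, so it is bad with probability at most $2\gamma$. The teams in question therefore have weight at most $2\gamma$. The other teams contribute at most $\gamma$ by (c). Including the interference, $|f(y',j)|\le5\gamma$.

Suppose next that $y'\in I$ is not exceptional. Every matched team has $y(S)=y'$, so the terms with $l=j$ sum to $\sigma_{y',j}(1-p_j)$, where $p_j$ is the weight of the unmatched teams containing $j$. Every $R$ containing an unmatched team is bad. Hence $p_j\le\mathbb P(R\text{ bad}\mid j\in R)$ for a uniform $R$.

Let $U=\{j:p_j>2\gamma\}$, $X=|R\cap U|$ and $\mu=\mathbb EX=|U|(r+1)/b$. Since $\operatorname{Var}X\le\mu$, the Cauchy–Schwarz inequality gives

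$$2\gamma\mu\le\mathbb E[X\mathbf 1_{R\text{ bad}}]\le\gamma\mu+\sqrt{\gamma\mu}.$$

So $\gamma\mu\le1$ and $|U|\le b/(\gamma r)\le r$. For $j\notin U$ we have $|f(y',j)-\sigma_{y',j}|\le4\gamma$.

**Conclusion.** We have shown that $|f-\sigma|\le5\gamma$ outside the exceptional blocks and at most $kr$ further indices. By (4.6), any $kr$ indices carry at most $\gamma$ of the ℓ¹ norm of $v$.

Let $\Omega(x)$ be the largest ℓ¹ norm of $v$ on at most $x$ blocks. Since $\|v_{I\times[b]}\|_1=\langle f,v\rangle+\langle\sigma-f,v\rangle$, estimate (4.7) gives

$$\Omega(x)\le11\gamma+3\,\Omega(b^{-\varepsilon/2}x),\qquad x\le k .$$

After $\lceil1/\varepsilon\rceil$ iterations, at most $kb^{-1/2}$ blocks remain. They contain at most $kr$ indices and so carry at most $\gamma$. Therefore $\Omega(k)\le C_\varepsilon\gamma$, which is at most $\rho/(1+\rho)$ for large $b$. This is the $\rho$-stable null space property for $\mathcal B(k,n,b)$. □

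## References

[1] B. Adcock, S. Brugiapaglia, and M. King-Roskamp. Do log factors matter? On optimal wavelet approximation and the foundations of compressed sensing. *Found. Comput. Math.*, 22:99–159, 2022.

[2] B. Adcock, A. C. Hansen, C. Poon, and B. Roman. Breaking the coherence barrier: a new theory for compressed sensing. *Forum Math. Sigma*, 5:e4, 2017.

[3] R. G. Baraniuk, V. Cevher, M. F. Duarte, and C. Hegde. Model-based compressive sensing. *IEEE Trans. Inform. Theory*, 56(4):1982–2001, 2010.

[4] R. Berinde, A. C. Gilbert, P. Indyk, H. Karloff, and M. J. Strauss. Combining geometry and combinatorics: a unified approach to sparse signal recovery. In *Proc. 46th Allerton Conference*, 2008.

[5] B. Carl and A. Pajor. Gelfand numbers of operators with values in a Hilbert space. *Invent. Math.*, 94:479–504, 1988.

[6] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich. The Gelfand widths of $\ell_p$-balls for $0<p\le1$. *J. Complexity*, 26:629–640, 2010.

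[7] S. Foucart and H. Rauhut. *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[8] P. Indyk and I. Razenshteyn. On model-based RIP-1 matrices. In *Proc. ICALP*, 2013.

[9] N. Linial and I. Novik. How neighborly can a centrally symmetric polytope be? *Discrete Comput. Geom.*, 36:273–281, 2006.

[10] M. A. Maddah-Ali and U. Niesen. Fundamental limits of caching. *IEEE Trans. Inform. Theory*, 60(5):2856–2867, 2014.

[11] G. Pisier. A new approach to several results of V. Milman. *J. Reine Angew. Math.*, 393:115–131, 1989.

[12] G. Pisier. *The Volume of Convex Bodies and Banach Space Geometry*. Cambridge University Press, 1989.

[13] B. Roman, B. Adcock, and A. C. Hansen. On asymptotic structure in compressed sensing. *arXiv:1406.4178*, 2014.

[14] B. Roman, A. Bastounis, B. Adcock, and A. C. Hansen. On fundamentals of models and sampling in compressed sensing. Preprint.

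[15] L. Russo. On the critical percolation probabilities. *Z. Wahrsch. Verw. Gebiete*, 56:229–237, 1981.
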